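# Diagnostic reasoning without retraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the architecture of Balduccini and Gelfond, an agent explains an unexpected observation by assuming that some exogenous actions occurred unobserved in the past. We ask whether the agent can write such explanations into its recorded history without ever having to erase one. We consider finite domains described in the action language $\mathcal{AL}$, in which a fixed set of fluents is observed at every step. We show that the question is decidable. We also show that it is hard for the complexity class $\mathbf F_{\varepsilon_0}$, even for deterministic domains with a known initial state. Hence no decision procedure for it can be proved to terminate in Peano arithmetic. If the agent must always add as few action occurrences as possible, the question becomes undecidable.

## 1 Introduction

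This paper studies the long-run behavior of the diagnostic agent of Balduccini and Gelfond (2003). The agent keeps a recorded history of its actions and observations. When the history becomes inconsistent, the agent finds past occurrences of exogenous actions whose addition restores consistency. We work under the following assumptions.

1. The domain is a finite transition diagram described in $\mathcal{AL}$.
2. The agent records its own actions and, at every step, the correct values of a fixed set of fluents.
3. Exogenous actions are noticed only through their effects.

At the end of their Section 6, Balduccini and Gelfond consider how the outcome of a diagnosis should enter the history. They leave open the case in which several explanations exist. The simplest policy is to record one of them and carry on, treating later symptoms in the same way. Their own circuit shows that this policy needs care.

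**Example 1.1.** Closing a switch activates a relay, which lights a bulb. Exogenous action $brk$ breaks the bulb, and exogenous action $srg$, a power surge, damages the relay. The bulb is protected from surges, and only the light is observed. The agent closes the switch at time 0 and sees no light. Both $\{hpd(brk,0)\}$ and $\{hpd(srg,0)\}$ explain this.

Suppose the agent next replaces the bulb. If it recorded $srg$ and the new bulb lights, no addition can make its history consistent. If it recorded $brk$, both outcomes are harmless: should the new bulb stay dark, it adds $hpd(srg,0)$ as well.

Our question is: *given a domain, can the agent choose its explanations so that it never has to retract one?*

Dead ends of this kind have been studied for state estimators which cannot alter their past decisions (Pucel and Roussel 2018; Roussel et al. 2020). There the problem reduces to a simulation between finite automata. Our agent can insert an occurrence at any moment of its past, so the whole history remains relevant. This changes the nature of the problem.

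- We give an algorithm which decides whether retraction can be avoided and, if it can, selects suitable explanations.
- We prove that the problem is $\mathbf F_{\varepsilon_0}$-hard. This holds for deterministic domains with a known initial state, one agent action, two observable fluents and six exogenous actions.
- We prove that the problem is undecidable for agents which always add a smallest possible set of occurrences.

Sections 2 and 3 give the definitions, and Sections 4–6 state the results. Sections 7 and 8 discuss related and further work. Section 9 lists the published facts we use, and Section 10 contains the proofs.

## 2 Modeling the domain

A signature has a finite set $F$ of fluents and disjoint finite sets $A_s$ and $A_e$ of agent actions and exogenous actions. An action description $SD$ of $\mathcal{AL}$ defines a finite transition diagram whose arcs are labeled by subsets of $A_s\cup A_e$ (see Section 9).

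A *history* of length $n$ is a set of statements $hpd(a,t)$ with $t<n$ and $obs(l,t)$ with $t\le n$. A *model* of it is a path $\langle\sigma_0,a_0,\dots,a_{n-1},\sigma_n\rangle$ in which $a_t$ is exactly the set of actions recorded at $t$, and $\sigma_t$ contains the literals observed at $t$.

**Definition 2.1.** A *domain* is a triple $\langle SD,F_0,\Gamma_0\rangle$. Here $F_0\subseteq F$ is the set of observable fluents, and $\Gamma_0$ is a history of length 0 which has a model and gives the value of every fluent of $F_0$.

Repairs are ordinary agent actions. A test of a component can be modeled by an action which copies its status to an observable fluent. Exogenous actions may affect any fluent.

A *reading* is a pair $(a,o)$, where $a\subseteq A_s$ and $o$ is a complete and consistent set of literals over $F_0$. A word $w=(a_0,o_1)\cdots(a_{n-1},o_n)$ of readings determines the history
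$$\Gamma(w)=\Gamma_0\cup\{hpd(e,t):e\in a_t\}\cup\{obs(l,t):l\in o_t\}.$$

Our lower bounds use only domains of a restricted form.

**Definition 2.2.** A domain is *plain* if:

- $SD$ consists of dynamic causal laws only;
- every set of actions has exactly one outcome in every state;
- $\Gamma_0$ specifies the initial state completely;
- there are exactly one agent action and two observable fluents.

## 3 Basic definitions

An *explanation* of a word $w$ of length $n$ is a set $E$ of statements $hpd(e,t)$, with $e\in A_e$ and $0\le t<n$, such that $\Gamma(w)\cup E$ has a model. A word is *possible* if it has an explanation, that is, if some trajectory produces it.

**Definition 3.1.** A *cumulative diagnostician* is a function $diag$ which assigns an explanation to every possible word, in such a way that $diag(w)\subseteq diag(wr)$ whenever $r$ is a reading and $wr$ is possible.

The definition covers every sequence of agent actions, so the diagnostician works with any planner. The circuit of Example 1.1 has no cumulative diagnostician if both components can be repaired. A light after repairing the bulb refutes $hpd(srg,0)$, and a light after repairing the relay refutes $hpd(brk,0)$.

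Nothing changes if we require the agent to act only on symptoms, or to use explanations minimal under inclusion. Given $diag$, the agent can keep its current set $E$ for as long as it remains an explanation. At a symptom it passes to a minimal explanation lying between $E$ and $diag(w)$. This preserves $E\subseteq diag(w)$.

**Definition 3.2.** A *position* is a pair $(w,E)$ in which $E$ explains $w$. Its *successors on* a reading $r$ are the positions $(wr,E')$ with $E'\supseteq E$.

Every position has *rank* at least 0. The rank of $(w,E)$ is at least $k+1$ if, for every $r$ with $wr$ possible, some successor on $r$ has rank at least $k$. The rank is infinite if it is at least $k$ for all $k$.

Thus the rank is the number of further steps for which the agent can be sure to avoid retraction. The *initial position* consists of the empty word and the empty set.

## 4 Finding a cumulative diagnostician

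Let $fin(w,E)$ be the set of last states of models of $\Gamma(w)\cup E$. Let $fin(w)$ be the union of these sets over all $E$.

We describe the ways in which the agent can still extend its past by a finite tree, $Tree(w,E)$. Its nodes are the chains $E=E_0\subsetneq\dots\subsetneq E_k$ of explanations of $w$, ordered by extension. Such a node has the label $(fin(w),fin(w,E_k))$.

Write $p\preceq p'$ if there is a label-preserving map from $Tree(p)$ to $Tree(p')$ which preserves the relation "ancestor of or equal to". A *play with $k$ moves* is a sequence of positions $p_0,\dots,p_k$, each a successor of the one before. It is *bad* if there are no $i<j$ with $p_i\preceq p_j$.

```
function Safe(p : position) : boolean;
   N := 0;
   while some bad play with N+1 moves starts at p do
      N := N+1;
   return (p has rank at least N+1).
```

Each test in this function is a finite search.

**Theorem 1.** *For every domain and every position $p$:*

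1. *$Safe(p)$ terminates, and returns true iff the rank of $p$ is infinite.*
2. *The domain has a cumulative diagnostician iff $Safe$ returns true on the initial position. In that case a computable one is obtained by always passing to a successor on which $Safe$ returns true.*

The theorem allows static laws, nondeterminism and incomplete knowledge of the initial state.

## 5 The cost of the decision

Our proof that $Safe$ terminates uses Kruskal's tree theorem. The next result shows that a strong principle of this kind cannot be avoided. The function $F_{\varepsilon_0}$, defined in Section 9, eventually exceeds the running time of every program whose termination is provable in Peano arithmetic.

**Theorem 2.** *Let $L$ be a language decidable in time $F_{\varepsilon_0}(n)$. From a string $z$ one can construct, in elementary time, a plain domain with six exogenous actions which has a cumulative diagnostician iff $z\in L$. Consequently, existence of a cumulative diagnostician is $\mathbf F_{\varepsilon_0}$-hard.*

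**Corollary 1.** *No program which decides whether a plain domain has a cumulative diagnostician can be proved in Peano arithmetic to halt on all inputs.*

**Corollary 2.** *For every $n\ge1$ there is a plain domain, of size elementary in $n$, whose initial position has finite rank at least $F_{\varepsilon_0}(n)-n$.*

In the proof, the choices which the agent has left open in its past serve as a memory. This memory can hold deeply nested data, but reading one branch of the data destroys the others. We therefore let the environment write fresh copies. A dispute procedure ensures that the agent can avoid retraction forever if the environment writes a wrong copy, while a false claim by the agent leads to a dead end.

## 6 Diagnostics with smallest explanations

Answer set solvers can minimize the number of assumed occurrences, and Balduccini and Gelfond suggest using such features to choose among diagnoses. Minimality under inclusion does not affect our question, as we saw in Section 3. Minimality in number does.

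**Definition 6.1.** A cumulative diagnostician is *thrifty* if each $diag(wr)$ has the least cardinality among the explanations of $wr$ which contain $diag(w)$.

**Theorem 3.** *It is undecidable whether a plain domain has a thrifty cumulative diagnostician.*

In the domains used for the proof, the way ties are broken is irrelevant.

## 7 Related work

Explanation by unobserved exogenous actions goes back to McIlraith (1998) and Baral, McIlraith and Son (2000). Our histories and explanations are those of Baral and Gelfond (2000) and Balduccini and Gelfond (2003).

The closest work we know concerns trackability. Pucel and Roussel (2018) detect dead ends of an estimator which keeps a single preferred estimate. Roussel et al. (2020) characterize, by a simulation relation, the systems which admit an estimator without dead ends. The automata of Henzinger and Piterman (2006) express a similar idea. In these settings a past choice is final. Kurien and Nayak (2000), on the other hand, allow past assumptions to be revised.

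Our rule lies between the two: an occurrence may be accepted late, but acceptance is final. Boyar et al. (2017) study this rule, under the name Late Accept, for online graph problems. We know of no earlier decidability or complexity result for it in diagnosis.

The stopping rule of $Safe$ follows the method of well-structured systems and games (Finkel and Schnoebelen 2001; Abdulla, Bouajjani and d'Orso 2003). The order on trees is the h-preorder of Hertling and Selivanov; see Smirnov (2026).

Known $\mathbf F_{\varepsilon_0}$-complete problems concern priority channels (Haase, Schmitz and Schnoebelen 2014) and nested counters (Decker and Thoma 2016). Those systems come with unbounded structured storage, whereas our domains are finite. From this line of work we take the use of Hardy computations. Paying for false zero tests out of a budget is a technique of Mayr (2003) and Schnoebelen (2010). Our Lemma 4 is close in spirit to the exponential lower bound of Abriola et al. (2023) on the width of finitary powersets.

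## 8 Conclusions and further work

We have studied an agent which records its explanations permanently. For finite domains with a fixed set of observed fluents, we have shown that:

- whether the agent can always stay consistent is decidable;
- no decision procedure for this question provably terminates in Peano arithmetic;
- the question is undecidable if the agent must use smallest explanations.

Two problems remain.

- We have not proved an upper bound matching Theorem 2. The h-preorder has order types far above $\varepsilon_0$ (Smirnov 2026), so the true complexity may be higher.
- It would be useful to have easily checked conditions on action descriptions which guarantee a cumulative diagnostician.

## 9 Background

**The language $\mathcal{AL}$.** An action description consists of dynamic laws $causes(e,l,P)$, static laws $caused(l,P)$, and conditions $impossible\_if(e,P)$. Here $e$ is an elementary action, $l$ is a literal and $P$ is a list of literals. States are the complete and consistent sets of literals closed under the static laws.

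For states $\sigma,\sigma'$ and a set $a$ of actions, $\langle\sigma,a,\sigma'\rangle$ is a transition if no element of $a$ is impossible in $\sigma$ and
$$\sigma'=Cn(\mathit{Eff}(a,\sigma)\cup(\sigma\cap\sigma')).$$
Here $Cn$ is closure under the static laws, and $\mathit{Eff}(a,\sigma)$ collects the literals $l$ of the dynamic laws with $e\in a$ and $P\subseteq\sigma$. If there are only dynamic laws and the effects are consistent, the outcome is unique: the effects hold and all other fluents keep their values.

**Trees.** By Kruskal (1960), every infinite sequence of finite rooted trees with labels from a finite set contains a tree which embeds in a later one, preserving labels and ancestry.

**Fast-growing functions.** We follow Schmitz (2016). For limit ordinals in Cantor normal form, put
$$(\gamma+\omega^{\beta+1})[x]=\gamma+\omega^\beta\cdot(x+1),\qquad(\gamma+\omega^\lambda)[x]=\gamma+\omega^{\lambda[x]},$$
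where $\lambda$ is a limit. Let $\varepsilon_0[x]$ be a tower of $x+1$ copies of $\omega$. Define
$$F_0(x)=x+1,\qquad F_{\alpha+1}(x)=F_\alpha^{x+1}(x),\qquad F_\lambda(x)=F_{\lambda[x]}(x).$$
The function $F_{\varepsilon_0}$ eventually dominates every $F_\alpha$ with $\alpha<\varepsilon_0$. "Elementary" means bounded by a tower of exponentials of fixed height. We use three standard facts.

- **(F1)** The *Hardy computation* has the steps $(\alpha+1,x)\to(\alpha,x+1)$ and $(\lambda,x)\to(\lambda[x],x)$. Started at $(\omega^\alpha,x)$, it ends at $(0,F_\alpha(x))$ (see Haase et al. 2014).
- **(F2)** The class $\mathbf F_{\varepsilon_0}$ consists of the problems decidable in time $F_{\varepsilon_0}(p(n))$, where $p$ is computable in time $F_\alpha$ for some $\alpha<\varepsilon_0$. Hardness refers to reductions with such time bounds. By padding, it suffices to reduce all languages decidable in time $F_{\varepsilon_0}(n)$ (Schmitz 2016, Section 2.3).
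- **(F3)** If Peano arithmetic proves that a Turing machine halts on all inputs, then its running time is eventually dominated by some $F_\alpha$ with $\alpha<\varepsilon_0$ (Kreisel, Schwichtenberg, Wainer; see Buchholz and Wainer 1987).

## 10 Proofs of the theorems

### 10.1 Proof of Theorem 1

For $x\subseteq A_e$, write $x@n$ for $\{hpd(e,n):e\in x\}$. If $|w|=n$, every explanation of $wr$ has the form $H\cup x@n$, where $H$ explains $w$. Moreover:

$(*)$ The set $fin(wr,H\cup x@n)$ depends only on $fin(w,H)$, $r$ and $x$. The set $fin(wr)$ depends only on $fin(w)$ and $r$.

**Lemma 1.** *If $p\preceq p'$, then the rank of $p$ is at most the rank of $p'$.*

*Proof.* Let $w,w'$ be words of lengths $n,n'$ with $fin(w)=fin(w')$. Call a relation $\lhd$ between explanations of $w$ and explanations of $w'$ a *simulation* if $H\lhd H'$ implies:

- $fin(w,H)=fin(w',H')$;
- for every explanation $H_1\supseteq H$ of $w$ there is $H_1'\supseteq H'$ with $H_1\lhd H_1'$.

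Given a simulation and a reading $r$, relate $H\cup x@n$ to $H'\cup x@n'$ whenever $H\lhd H'$ and the first set explains $wr$. By $(*)$, this gives a simulation $\lhd_r$ between $wr$ and $w'r$.

We claim that if $H\lhd H'$ and $(w,H)$ has rank at least $k$, then so does $(w',H')$. We use induction on $k$, for all words and simulations at once. The case $k=0$ is trivial.

Let $k>0$ and let $w'r$ be possible. By $(*)$, $wr$ is possible. So $(w,H)$ has a successor $(wr,H_1\cup x@n)$ of rank at least $k-1$, with $H_1\supseteq H$. Choose $H_1'\supseteq H'$ with $H_1\lhd H_1'$. By the inductive hypothesis for $\lhd_r$, the successor $(w'r,H_1'\cup x@n')$ of $(w',H')$ has rank at least $k-1$. This proves the claim.

Now let $h$ witness $(w,E)\preceq(w',E')$. For each chain $v$ of the first tree, relate the last element of $v$ to the last element of $h(v)$. This is a simulation, because $h$ preserves labels and sends the children of $v$ to extensions of $h(v)$. It relates $E$ to some $E''\supseteq E'$. Every successor of $(w',E'')$ is a successor of $(w',E')$, so the lemma follows from the claim. ∎

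*Proof of Theorem 1.* The bad plays starting at $p$ form a finitely branching tree. By Kruskal's theorem it has no infinite branch, so by König's lemma it is finite. Hence the loop stops, with $N$ the largest number of moves in such a play.

Suppose a position has finite rank $k\ge1$. Then there is a reading, giving a possible word, on which all its successors have rank at most $k-1$. One of these has rank exactly $k-1$.

So if $p$ has finite rank $k$, there is a play from $p$ with ranks $k,k-1,\dots,0$. By Lemma 1 this play is bad, and $k\le N$. Thus the rank of $p$ is at least $N+1$ iff it is infinite. This proves part 1.

If $diag$ is a cumulative diagnostician, induction on $k$ shows that every position $(w,diag(w))$ has rank at least $k$. Conversely, let $(w,E)$ have infinite rank and let $wr$ be possible. There are finitely many successors on $r$, so one of them has infinite rank. Choosing such successors defines a cumulative diagnostician. This proves part 2. ∎

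### 10.2 Proof of Theorem 2

There are four steps. Step 1 turns a game of marking words into a domain. Step 2 shows that this game can run a machine with counters and registers. Step 3 constructs the data which the registers will hold, and Step 4 programs the machine.

In both the game and the machine, Eve stands for the agent and Adam for the environment. We say that Eve *wins* if she has a strategy under which she never loses.

#### Step 1: marking games

A *marking game* is given by a finite set $K$ of marks and a complete deterministic finite automaton $\mathcal A$ over the alphabet $\{0,1\}\times2^K$. Play starts from the empty word. In each move Adam appends a bit carrying no marks, and Eve then adds any marks to any places of the word. Marks are never removed. Eve loses if $\mathcal A$ rejects the word at the end of a move.

**Lemma 2.** *From a marking game one can construct, in elementary time, a plain domain with $|K|+4$ exogenous actions which has a cumulative diagnostician iff Eve wins. If Eve can survive $k$ moves, the initial position has rank at least $k$.*

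*Proof.* The agent's action is $tick$. The exogenous actions are $brk$ and the elements of $K\cup\{sig,g_0,g_1\}$. Each action $e$ of the latter set has a fluent $f_e$, called its *latch*.

The other fluents are $ready$, $ab$, and memory fluents which encode a pair $(q,G)$. Here $q$ is a state of $\mathcal A$, and $G$ is either a subset of $\{g_0,g_1\}$ or the symbol $start$. Only $f_{sig}$ and $ab$ are observable. Initially $ready$ is true, $ab$ and the latches are false, and the memory holds $(q_0,start)$, where $q_0$ is the initial state of $\mathcal A$.

The description contains the laws
$$\begin{array}{ll}
causes(e,f_e,[ready]), & causes(tick,\neg f_e,[\neg ready]),\\
causes(tick,\neg ready,[ready]), & causes(tick,ready,[\neg ready]),\\
causes(brk,ab,[\,]). &
\end{array}$$

A tick performed while $ready$ is false is *closing*, and has further effects. Let $\gamma\in\{0,1\}$ be the value of $f_{sig}$. Let $Y\subseteq K$ and $G'\subseteq\{g_0,g_1\}$ consist of the actions whose latches are true. The closing tick replaces $(q,G)$ by $(q',G')$, where $q'$ is the successor of $q$ on $(\gamma,Y)$. It also causes $ab$ in two cases:

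- **(V1)** $G$ is neither $start$ nor $\{g_\gamma\}$;
- **(V2)** $q'$ is not accepting and $G'=\emptyset$.

These effects are expressed by dynamic laws whose preconditions list $\neg ready$ and the values of the memory and the latches. No two applicable laws have contrary effects, so the domain is plain.

The action $g_b$ predicts that the next bit will be $b$. By (V2), a prediction excuses a rejected word. It can safely be added only once the next bit is known.

Closing ticks divide time into *cycles*. This division depends only on the agent's actions, and $ready$ holds at the first step of each cycle. A possible word $w$ with $t$ completed cycles displays their bits $\gamma_1,\dots,\gamma_t$. An explanation $E$ determines the sets $Y_i$ and $G_i$ of marks and predictions which occur in cycle $i$ while $ready$ holds. These sets grow with $E$.

*From a strategy to a diagnostician.* For a possible word $w$ with $t$ completed cycles, let $diag(w)$ contain:

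- $sig$ at each step at which $f_{sig}$ turns true, and $brk$ at the step, if any, at which $ab$ turns true;
- at the first step of each cycle $i\le t$, the marks which Eve's strategy has put on place $i$ after $\gamma_1\cdots\gamma_t$;
- $g_{\gamma_{i+1}}$ at the first step of each cycle $i<t$.

This set grows with $w$, and it triggers neither (V1) nor (V2). In any possible word, $ab$ never turns false, $f_{sig}$ turns true only at steps where $ready$ holds, and $f_{sig}$ is cleared exactly by the closing ticks. Hence $diag(w)$ reproduces the observations. The same construction, restricted to words of length at most $k$, proves the statement about ranks.

*From a diagnostician to a strategy.* For bits $\gamma_1\cdots\gamma_t$, let $w$ be the word of length $2t$ in which the agent always ticks, the cycles display these bits, and $ab$ stays false. This word is possible: use $sig$ as the bits require, $g_{\gamma_{i+1}}$ in each cycle $i<t$, and $g_0$ in cycle $t$. Eve answers with the marks $Y_1,\dots,Y_t$ of $diag(w)$.

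Suppose $\mathcal A$ rejects her word. Since $ab$ is false, (V2) shows that $G_t$ contains some $g_b$. The explanation for $\gamma_1\cdots\gamma_t(1-b)$ also contains this occurrence, so it triggers (V1). This contradicts the observation that $ab$ is false. ∎

#### Step 2: machines

A *machine of depth $d$* has a finite control, finitely many counters including $U_1,U_2,U_3$, and registers $Z,C_1,\dots,C_d$. Registers hold words over the letters $u_1,u_2,u_3$ and the *separators* $\langle i,b\rangle$ of level $i$, where $1\le i\le d$ and $b\in\{0,1\}$. Counters start at zero and registers start empty. The instructions are:

- `inc c`, `dec c` and `reset c`. Eve loses if `dec c` meets the value zero.
- A binary branch chosen by Eve, and a binary branch chosen by Adam.
- `clear`, which empties $Z$, and `write`, which appends a specified letter to $Z$.
- `store i`, which replaces the contents of $C_i$ by those of $Z$ and empties $Z$.
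- `select(i,b)`. Eve picks an occurrence of $\langle i,b\rangle$ in $C_i$, and loses if there is none. Its *block* is the word following it, up to the next separator of level $i$ or the end. If $i>1$, the block replaces the contents of $C_{i-1}$. If $i=1$, each $U_h$ is set to the number of letters $u_h$ in the block. Then $C_i$ is emptied.

There is no halting instruction and no zero test. We write `fail` for `reset c; dec c`.

**Lemma 3.** *From a machine one can construct, in elementary time, a marking game with two marks which Eve wins iff she wins on the machine. If she can survive $k$ instructions, she can survive $k$ moves.*

*Proof.* The marks are *left* and *right*. A place carrying *left* is *flagged*. We read a marked word as a run in which place $t$ stands for the $t$-th instruction executed. A letter in a register is identified with the place at which it was written. Choices are resolved as follows.

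- At a branch of Adam, the bit of the place decides.
- At a branch of Eve, the place must carry exactly one mark, which decides.
- At `select(i,b)`, register $C_i$ must contain exactly one flagged separator of level $i$. It must be $\langle i,b\rangle$, and it is the one picked.

The *origin* of a counter is the last instruction which reset it or set it from a block, or the start of the run if there is none. Its *pool* consists of the places of its increments since the origin. If the counter is $U_h$ and was set from a block, the pool also contains the letters $u_h$ of that block. The value of the counter is the size of the pool minus the number of decrements since the origin.

A word is accepted if it satisfies the requirements on choices and, at its end:

**(P)** For each counter, the number of flagged places in the pool has the same parity as the number of decrements since the origin.

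*This condition is regular.* For a flagged register word $y$, let $\mu_0(y)$ be the parities of the numbers of flagged letters $u_1,u_2,u_3$. For $i\ge1$, let $\mu_i(y)=(b,\mu_{i-1}(y'))$ if $y$ has exactly one flagged separator of level $i$, namely $\langle i,b\rangle$ with block $y'$. Otherwise let $\mu_i(y)=\bot$. By induction, $\mu_i$ is computed by an automaton with $2^{O(i)}$ states.

The automaton $\mathcal A$ stores the control state, the states of these automata on $Z$, the values $\mu_i(C_i)$, and one parity bit for each counter. It enters a rejecting sink when a requirement on choices is violated. Its size is elementary.

*From the machine to the game.* Eve marks the choices made by her strategy. At each decrement she flags one unflagged place of the pool, which exists because the counter is positive. She adds no other marks.

A selected separator leaves the registers at once, and a letter $u_h$ is flagged only after it has left them. So the registers never contain previously flagged letters, and all her words are accepted.

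*From the game to the machine.* Eve feeds Adam's choices to her winning strategy, using the bit 0 at all other instructions, and reads her own choices from the marks. Marks only accumulate, and "exactly one" holds after every move. By induction along the run, no choice is ever reinterpreted.

At a decrement the pool is unchanged and the parity required by (P) flips. So the strategy must flag at least one more place of the pool. Hence the number of decrements since the origin never exceeds the size of the pool, and no decrement meets zero. ∎

#### Step 3: records

A *record of level 0* is a triple of natural numbers. A *record of level $i\ge1$* is a finite sequence of *entries* $(\kappa,b)$, where the *key* $\kappa$ is a record of level $i-1$ and $b$ is a bit.

In a register, the triple $(x_1,x_2,x_3)$ is written as $u_1^{x_1}u_2^{x_2}u_3^{x_3}$. An entry $(\kappa,b)$ of a record of level $i$ is written as $\langle i,b\rangle$ followed by $\kappa$. Thus `select(i,b)` extracts the key of an entry with bit $b$.

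Two records of level 0 *conflict* if they are incomparable in the componentwise order. Two records of level $i\ge1$ *conflict* if they agree before some place and have there the same key with opposite bits. Every record of level 0 is *proper*. A record of higher level is *proper* if its keys are proper and the keys at any two different places conflict.

A *cut* of a record is obtained from a nonempty prefix by giving the last bit either value. A *variant* is a cut in which the last bit has been flipped. We need three observations about records of level at least 1.

- **(R1)** $\pi$ conflicts with $R$ iff some variant of $\pi$ is a prefix of $R$.
- **(R2)** A variant of $\kappa$, or of a cut of $\kappa$, is a cut of $\kappa$.
- **(R3)** If $\kappa$ equals $R$ or conflicts with $R$, then every cut of $\kappa$ is a prefix of $R$ or conflicts with $R$.

The first two are immediate. For (R3), a cut which extends beyond the first difference between $\kappa$ and $R$ inherits the conflict. Any other cut agrees with a prefix of $R$ except possibly in its last bit.

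**Lemma 4.** *Let $n\ge1$ and $d=n+2$. There are pairwise conflicting proper records $D_0,\dots,D_M$ of level $d$, with $M\ge F_{\varepsilon_0}(n)-n$. In time elementary in $n+m$ one can compare $m$ with $M$ and, if $m\le M$, compute $D_m$.*

*Proof.* Put $\Omega_0=\omega^2$ and $\Omega_{i+1}=2^{\Omega_i}$, using ordinal exponentiation. Since $2^{\omega\cdot\beta}=\omega^\beta$, we have $\Omega_i=\varepsilon_0[i]$ for $i\ge1$.

For every sequence $\Omega_i>\alpha_0>\dots>\alpha_m$ we define a proper record $\rho_i(\alpha_0,\dots,\alpha_m)$ of level $i$ which conflicts with $\rho_i(\alpha_0,\dots,\alpha_l)$ for each $l<m$. The definition is by induction on $i$.

*Base case.* If $\alpha_m=\omega\cdot x+y$, the record is $(x,y,m)$. An earlier record has a smaller third coordinate, and a larger first or second coordinate. So the two conflict.

*Inductive step.* Each $\alpha<\Omega_{i+1}$ is uniquely a sum of powers $2^\beta$ with strictly decreasing exponents $\beta<\Omega_i$. If $\alpha>\alpha'$, the largest exponent belonging to exactly one of them belongs to $\alpha$.

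We construct lists $\Lambda_0,\dots,\Lambda_m$ of pairs (exponent, bit). In each list the exponents strictly decrease, and those with bit 1 in $\Lambda_h$ are exactly the exponents of $\alpha_h$. The list $\Lambda_0$ consists of the exponents of $\alpha_0$, each with bit 1.

To obtain $\Lambda_{h+1}$, let $\beta$ be the largest exponent at which $\alpha_h$ and $\alpha_{h+1}$ differ. Delete everything after $(\beta,1)$ in $\Lambda_h$, and change this pair to $(\beta,0)$. Then append the exponents of $\alpha_{h+1}$ below $\beta$, each with bit 1.

If $\Lambda_m=(\beta_1,b_1)\cdots(\beta_s,b_s)$, let the $p$-th entry of $\rho_{i+1}(\alpha_0,\dots,\alpha_m)$ be
$$\bigl(\rho_i(\beta_1,\dots,\beta_p),\,b_p\bigr),\qquad 1\le p\le s.$$
This record is proper by the inductive hypothesis.

Let $l<m$, and let $p$ be the least place flipped between $\Lambda_l$ and $\Lambda_m$. The first $p-1$ pairs do not change during this period. The $p$-th pair changes exactly once, from some $(\beta,1)$ to $(\beta,0)$, because only bits 1 are flipped. Each key depends only on the exponents up to its place. Hence the two records conflict at place $p$. This completes the definition.

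Now let $(\alpha_m,x_m)_{m\le M}$ be the Hardy computation from $(\Omega_{n+1},n)$, and put $D_m=\rho_d(\alpha_0,\dots,\alpha_m)$. By (F1), $x_M=F_{\Omega_n}(n)=F_{\varepsilon_0}(n)$. Each step increases $x_m$ by at most one, which gives the bound on $M$.

Each of the first $m$ steps multiplies the length of the Cantor normal form by a factor $O(n+m)$. Base-two forms are computed in polynomial time, since $\omega^\beta\cdot2^e=2^{\omega\cdot\beta+e}$. So each of the $d$ levels of the recursion increases the work polynomially, and the total time is elementary in $n+m$. ∎

#### Step 4: the program

Fix a Turing machine which decides $L$ in time $F_{\varepsilon_0}$, and an input $z$ of length $n\ge1$. (The empty input can be treated separately.) Take $d$ and $D_0,\dots,D_M$ from Lemma 4. We construct a machine of depth $d$ on which Eve wins iff $z\in L$.

**Claims.** The finite control stores a *mode* $(j;b_d,\dots,b_{j+1})$, where $0\le j\le d$ and the $b_i$ are bits. A *claim* for this mode is a tuple $(m,\pi_d,\dots,\pi_j)$, with $m\le M$, for which there are records $\kappa_d,\dots,\kappa_j$ such that:

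- $\kappa_d=D_m$;
- for $d\ge i>j$, $\pi_i$ is a cut of $\kappa_i$ with last entry $(\kappa_{i-1},b_i)$;
- $\pi_j=\kappa_j$.

A claim states what the registers are supposed to contain. A counter $X$ holds a number encoding the current claim.

**Offers.** A claim has the following *offers*, in this order.

- For $i=d,d-1,\dots,\max(j,1)$, each variant $\pi'$ of $\pi_i$ is an *objection of level $i$*. Let $(\kappa,b)$ be its last entry. Its effect is to execute `select(i,1−b); store i`, to change the mode to $(i-1;b_d,\dots,b_{i+1},b)$, and to change the claim to $(m,\pi_d,\dots,\pi_{i+1},\pi',\kappa)$. By (R2), this is a claim for the new mode.
- If $j=d$ and $m<M$, the record $D_{m+1}$ is the *advance*. Its effect is to execute `store d` and to change the claim to $(m+1,D_{m+1})$.

**Rounds.** The machine repeats the following round.

1. Fail unless $X$ encodes a claim for the current mode.
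2. For each offer in turn, clear $Z$, write the offer into $Z$, and let Adam accept or decline. If he accepts, carry out its effect and end the round.
3. If $j=0$ and $\pi_0=(x_1,x_2,x_3)$, execute `dec` $U_h$; `inc` $V_h$ exactly $x_h$ times, for $h=1,2,3$. The $V_h$ are new counters.
4. If $j=d$ and $m=M$, run the Turing machine on $z$, and fail if it rejects.

We first write the round as a program with zero tests on *work counters*. These include $X$, and all the others are zero when a round starts. The counters $U_h$ and $V_h$ are not work counters.

We arrange the finite control so that `select`, `store` and changes of mode occur only directly after an acceptance, with no zero test in between. The control also remembers whether an advance was accepted in the current round.

There is an elementary function $\tau$, independent of $z$, with the following property. In a round starting from a claim with index $m$, the number of instructions and the initial and final values of $X$ are at most $\tau(n+m)$. This follows from Lemma 4 and the usual simulation of Turing machines by counter programs. Item 4 is covered because it is run only when $n+m\ge F_{\varepsilon_0}(n)$.

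**Removing zero tests.** Introduce counters `Bud` and `Spent`. Precede every instruction of the round by `dec Bud; inc Spent`. For each work counter `c`:

- replace `inc c` by `dec Bud; inc c`;
- replace `dec c` by `dec c; inc Spent`;
- replace a zero test by a choice of Eve between `reset c`, leading to the zero branch, and `dec c; inc c`, leading to the other branch.

Let `drain(c, P)` repeat `dec c; P` for as long as Eve wishes and then execute `reset c`. With new counters `T` and `T'`, define

```
Double:  drain(Bud, inc T);  drain(T, inc Bud; inc Bud)
Grow:    drain(Bud, inc T'); inc Bud; drain(T', Double; Double)
```

`Grow` always terminates. With full transfers it changes the value $y$ of `Bud` to $4^y$.

After each round the machine does the following.

- It drains `Spent` and every work counter other than $X$ into `Bud`, unit for unit.
- It drains each $V_h$ into $U_h$, unit for unit.
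- If an advance was accepted, it executes `Grow`.

We count this bookkeeping as part of the round. Every round is finite, because `Bud` decreases at each instruction of its main part and all the drains terminate.

Eve's *wealth* is the sum of `Bud`, `Spent` and the work counters. Outside `Grow`, none of the instruction groups above increases it. Eve *cheats* when a reset meets a nonzero work counter or a nonzero `Spent`. Cheating strictly decreases her wealth. Until she cheats or loses, a round follows the original program exactly.

**Initialization.** Let $tow(0)=1$ and $tow(y+1)=2^{tow(y)}$. Choose a constant $c_0$ with $tow(y+c_0)\ge3\tau(y)$ for all $y$. The machine starts in mode $j=d$. It puts $D_0$ into $C_d$ and the claim $(0,D_0)$ into $X$, sets `Bud` to 1, and executes `Grow` $n+c_0$ times. The whole machine can be constructed in elementary time.

**Lemma 5.** *If $z\in L$, Eve wins. In any case she can survive $M$ instructions.*

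*Proof.* Eve never cheats and always transfers in full. When Adam accepts an objection of level $i$ with last entry $(\kappa,b)$, she selects the corresponding entry $(\kappa,1-b)$ of $\pi_i$. By induction, the following hold at the start of every round:

- $X$ encodes a claim $(m,\pi_d,\dots,\pi_j)$ for the current mode;
- $C_i$ holds $\pi_i$ for $i\ge\max(j,1)$, and $(U_1,U_2,U_3)=\pi_0$ if $j=0$;
- her wealth $W$ is at least $tow(n+m+c_0)$.

The first two statements are preserved by the definition of the effects. For the third, a round starts with at least $W-\tau(n+m)\ge2\tau(n+m)$ in `Bud`. Each instruction costs at most two units, so the budget suffices. Before `Grow`, the budget is at least $2W/3$, so afterwards it is at least $4^{2W/3}\ge2^W$.

Hence Eve can lose only at item 4. This requires $z\notin L$ and $M$ previous advances. ∎

**Lemma 6.** *If $z\notin L$, Adam can force Eve to lose.*

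*Proof.* By cheating, Eve may corrupt $X$. Adam therefore keeps his own account of the registers. It consists of the number $m^*$ of accepted advances and proper records $R_d,\dots,R_j$ such that:

- **(I1)** $R_d=D_{m^*}$;
- **(I2)** $(R_{i-1},1-b_i)$ is an entry of $R_i$, for $d\ge i>j$;
- **(I3)** $C_i$ holds a prefix of $R_i$, for $i\ge\max(j,1)$;
- **(I4)** if $j=0$, then $(U_h+V_h)_{h=1,2,3}\le R_0$ componentwise.

Call an objection of level $i$ *true* if it is a prefix of $R_i$. Call an advance *true* if $m=m^*$. In each round Adam accepts the first true offer, unless Eve has already cheated in that round. He declines every other offer.

The invariants hold initially, and a true advance preserves them. Suppose Adam accepts an objection of level $i$ with last bit $b$. By (I3), Eve must select an entry $(R,1-b)$ of $R_i$. Adam puts $R_{i-1}=R$ and forgets the lower records. The new contents of $C_i$ are a prefix of $R_i$, and the $V_h$ are zero at this point. So the invariants hold again. No other instruction can violate them.

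*In every round in which Eve neither cheats nor loses, Adam accepts an offer.* Suppose not. By item 1, $X$ encodes a claim for the current mode, and this claim has no true offer.

First let $j=d$. If $m\ne m^*$, then $\pi_d=D_m$ conflicts with $R_d$, and (R1) gives a true objection. If $m=m^*<M$, the advance is true. If $m=m^*=M$, Eve loses at item 4. Each case is a contradiction.

Now let $j<d$. The record $\kappa_d=D_m$ equals $R_d$ or conflicts with it. Suppose that $i>j$ and that $\kappa_i$ equals $R_i$ or conflicts with it. There is no true objection, so (R1) and (R3) show that $\pi_i$ is a prefix of $R_i$. Hence $(\kappa_{i-1},b_i)$ is an entry of $R_i$. By (I2), so is $(R_{i-1},1-b_i)$. These entries are at different places and $R_i$ is proper, so $\kappa_{i-1}$ conflicts with $R_{i-1}$.

By downward induction, $\pi_j=\kappa_j$ conflicts with $R_j$. If $j\ge1$, then (R1) gives a true objection. If $j=0$, then $\pi_0\not\le R_0$, and by (I4) Eve loses at item 3. Again each case is a contradiction.

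*Eve loses.* Suppose the play is infinite. Adam accepts at most $M$ advances. After the last `Grow`, Eve's wealth never increases, so she cheats only finitely often. From some point on, therefore, every round is free of cheating and Adam accepts an objection in it.

Suppose he accepts an objection of level $i$ in one of these rounds. No higher level had a true objection, and the records $\pi_l$ and $R_l$ with $l>i$ are unchanged. The new $\pi_i$ is a prefix of $R_i$, so it has no true objection either. The objection accepted in the next round therefore has level less than $i$. This cannot continue forever. ∎

*Proof of Theorem 2.* By Lemmas 5 and 6, Eve wins on the machine iff $z\in L$. Lemmas 3 and 2 turn the machine, in elementary time, into a plain domain with $2+4$ exogenous actions which has a cumulative diagnostician iff Eve wins. Hardness follows from (F2). ∎

### 10.3 Proofs of the corollaries

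*Proof of Corollary 1.* Suppose such a program exists. By (F3) and Theorem 2, there is a fixed $\alpha<\varepsilon_0$ such that every language decidable in time $F_{\varepsilon_0}$ is decidable in time $F_\alpha(e(n))$ for some elementary $e$. All these bounds are eventually dominated by a single $F_\beta$ with $\beta<\varepsilon_0$. Since $F_{\varepsilon_0}$ eventually dominates $F_{\beta+2}$, this contradicts the time hierarchy theorem. ∎

*Proof of Corollary 2.* Apply the construction to $L=\emptyset$ and an input of length $n$. By Theorems 1 and 2, the rank of the initial position is finite. By Lemmas 5, 3 and 2, it is at least $M\ge F_{\varepsilon_0}(n)-n$. ∎

### 10.4 Proof of Theorem 3

Consider a deterministic program with two counters. Its instructions are increments, a halting instruction, and tests, which decrement a positive counter and take another branch on zero. It is undecidable whether such a program halts when started with both counters zero (Minsky 1967).

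We define a marking game with $K=\{\mathit{left},z_1,z_2,z_3\}$. The automaton ignores the bits and reads place $t$ as the $t$-th instruction executed. A test must carry either exactly $\{\mathit{left}\}$, for the decrement branch, or exactly $\{z_1,z_2,z_3\}$, for the zero branch. A word is accepted if:

- all its tests are marked in this way;
- no place is the halting instruction;
- for each counter, the number of increments marked *left* has the same parity as the number of decrement branches.

Call an accepted word *faithful* if it follows the true computation and its only marks outside tests are marks *left* on increments, as many for each counter as there are decrements. Append one place to a faithful word. The least number of new marks needed for acceptance is:

| New instruction | Least number of marks | Reason |
|---|---|---|
| increment | 0 | The parities are unchanged. |
| test of a positive counter | 2 | Mark the test and one unmarked increment of that counter. |
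| test of a zero counter | 3 | No unmarked increment is left, so only the zero branch is available. |
| halt | none suffices | Earlier branches cannot be changed. |

In the first three cases every cheapest extension is faithful.

Build the domain of Lemma 2 with one change. Each $g_b$ is replaced by four actions with separate latches, and $g_b$ is counted in $G'$ only if all four latches are true. The domain is still plain.

Consider an agent which always adds a smallest possible set, breaking ties in any way. Suppose $t$ cycles are complete, $ab$ has stayed false, and none of the first $t$ instructions is the halting instruction. We claim that its explanation consists exactly of:

- the occurrences of $sig$ at the steps where $f_{sig}$ turns true;
- four occurrences forming the correct prediction in each cycle $i<t$;
- one occurrence for each mark of a faithful word of length $t$.

The proof is by induction on time. At a step which is not a closing tick, the only addition needed is $sig$, if $f_{sig}$ turns true. At the closing tick of cycle $t$, condition (V1) forces four occurrences in cycle $t-1$ if $t>1$. Condition (V2) forces either four occurrences in cycle $t$ or marks which make the word accepted. By the table, the marks are cheaper, and the resulting word is faithful. This proves the claim.

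On a possible reading in which $ab$ is true, any explanation can be extended by adding $brk$ and, if needed, $sig$ at the last step. So if the program does not halt, the agent always has an explanation to choose, and a thrifty cumulative diagnostician exists.

Suppose instead that the $t$-th instruction is the halting instruction. Let $t$ cycles pass with $ab$ false. By the claim and the table, the marked word of a thrifty diagnostician is rejected at the end of cycle $t$. By (V2), its set $G_t$ contains some $g_b$. As in Lemma 2, a further cycle with bit $1-b$ and with $ab$ false is possible. By (V1), no extension of the agent's explanation accounts for it.

Thus a thrifty cumulative diagnostician exists iff the program does not halt. ∎
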